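# Dimension-Optimal Sampling Complexity of Reinforcement Learning with Action-Values in an RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when the only structural assumption is that action-value functions lie in a reproducing kernel Hilbert space (RKHS). The learner has no simulator and no covering distribution, and the transitions need not belong to the RKHS. (i) We give an algorithm with regret $\tilde O(H^{3/2}\Gamma\sqrt T)$ over $T$ episodes of length $H$, where $\Gamma$ is the information gain of the kernel and returns lie in $[0,1]$. With $d$ linear features, it needs $\tilde O(H^3d^2/\varepsilon^2)$ episodes to find an $\varepsilon$-optimal policy. The dependence on $d$, $T$ and $\varepsilon$ is minimax optimal, and it improves the previous $d^7$ to $d^2$. (ii) We prove polynomial sample complexity for every kernel whose unit ball has entropy exponent $\beta<1$. Both results allow arbitrary compact action spaces. The main tool is a kernel temporal-difference (TD) test that turns an overestimated value into a linear constraint on the true Q-function.

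## 1 Introduction

Policy optimization with a TD critic is usually justified by realizability: the critic class should contain the Q-function of each policy. Kernel classes make this premise concrete, and they include linear features, Sobolev spaces, Gaussian kernels and neural tangent kernels (NTK). The basic statistical question is how many episodes are needed to find a near-optimal policy under this premise alone.

Existing kernel analyses assume more. Zou et al. (2025) obtain sampling rules for kernel TD and proximal policy optimization. They require samples from a distribution that covers the state space and dominates every transition, and they place the transition density in the RKHS. Their sample sizes also grow with the RKHS norm of the current policy. Analyses of exploration dispense with coverage, but they typically assume that the RKHS is closed under Bellman backups.

Without either assumption, the rate has been unknown even for $d$ linear features. The best published upper bound that we know scales as $d^7$ (Weisz et al., 2023), while the lower bound scales as $d^2$. In this paper we close that gap and extend the theory to infinite dimensions. Our main contributions are:

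- **Optimal dependence on the dimension.** We prove regret $\tilde O(H^{3/2}\Gamma\sqrt T)$ (Theorem 7). Up to factors of the horizon and logarithms, dropping Bellman completeness has no worst-case cost in the linear model.
- **A weaker assumption.** This bound needs realizability only for policies that deviate from an optimal policy at a single step, and it tolerates misspecification.
- **Every entropy exponent.** Realizability for all policies gives polynomial sample complexity under the entropy condition of Zou et al., without their coverage or transition assumptions (Theorem 8).

The results are statistical and concern the episodic model. Our algorithms eliminate candidate critics, and we do not claim that they run in polynomial time.

## 2 Related Studies

Linear realizability of all Q-functions was studied with a simulator by Du et al. (2020), Lattimore et al. (2020) and Yin et al. (2022). The rates in this section are for rewards in $[0,1]$ at every step. Weisz et al. (2023) gave the first polynomial online bound, $\tilde O(d^7H^{11}/\varepsilon^2)$ steps. Ours is $\tilde O(d^2H^6/\varepsilon^2)$ steps. Mhammedi (2025) gave an oracle-efficient algorithm. Ke et al. (2026) obtained regret $\tilde O(dH^3\sqrt T)$ in polynomial time for deterministic transitions. Ours is $\tilde O(dH^{5/2}\sqrt T)$ for stochastic transitions. Realizability of $Q^*$ alone leads to exponential lower bounds (Weisz et al., 2021).

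Under linear Bellman completeness, Zanette et al. (2020) proved regret $\tilde O(dH^2\sqrt T)$, and Fan (2026) gave a polynomial-time learner. For linear MDPs, which satisfy our assumptions, the minimax regret for large $T$ is $\tilde\Theta(dH^{3/2}\sqrt T)$ (Zhou et al., 2021; He et al., 2023). Kernel policy evaluation was analyzed by Duan et al. (2024). For exploration in kernel MDPs, see Yang et al. (2020), the open problem of Vakili (2024), and Hu and Simchi-Levi (2026) on the Sobolev case.

We borrow two ideas from Weisz et al. (2023). A failure of linearity reveals a constraint on the unknown parameter, and functions dominated by action gaps have realizable backups. We also use global optimism (Jiang et al., 2017; Zanette et al., 2020), optimal design (Kiefer and Wolfowitz, 1960), eluder counting (Russo and Van Roy, 2013), uncertainty weighting (He et al., 2022), and debiasing by sample splitting (Chernozhukov et al., 2018). The new step behind the $d^2$ rate is to test a whole optimal design of candidates on shared data, at a precision adapted to the rank of their violations.

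## 3 Preliminaries

***Markov decision process.*** The state and action spaces $\mathcal S,\mathcal A$ are compact metric spaces, possibly finite. Each episode starts from a fixed state $s_1$. A random start is covered by adding one initial step. At step $h\le H$, the law of $(r_h,s_{h+1})$ depends on $h$ and $\omega_h=(s_h,a_h)$. Rewards are nonnegative and sum to at most 1 along every trajectory, from any starting point.

A *decision rule* is a measurable map $\mathcal S\to\mathcal A$. We write $Q_h^\pi$ for the Q-function of a policy and $V^\pi$ for its value at $s_1$. We assume that a deterministic optimal policy exists, with values $Q_h^*$ and $V^*$, and we set $Q^*_{H+1}=0$. The regret of playing $\pi^1,\dots,\pi^T$ is $\sum_t(V^*-V^{\pi^t})$.

***RKHS.*** Let $K$ be a known continuous kernel on $\mathcal S\times\mathcal A$ with $K(\omega,\omega)\le1$. Let $\mathcal H$ be its RKHS and $\phi(\omega)=K(\omega,\cdot)$, so that $f(\omega)=\langle f,\phi(\omega)\rangle$. We write $\|x\|_G^2=\langle x,Gx\rangle$. The constants $B\ge1$ and $\zeta\ge 0$ below are known.

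**Assumption 1 (All policies).** $\|Q_h^\pi\|_{\mathcal H}\le B$ for every $h$ and every randomized Markov policy $\pi$.

**Assumption 2 (One deviation).** For every $h$ and every decision rule $\pi$, the function
$$\omega\mapsto\mathbb E\big[r_h+Q^*_{h+1}(s_{h+1},\pi(s_{h+1}))\mid\omega_h=\omega\big]$$
is within $\zeta$ in sup norm of some $f$ with $\|f\|_{\mathcal H}\le B$.

Assumption 1 implies Assumption 2 with $\zeta=0$. Taking $\pi$ optimal in Assumption 2 gives approximate realizability of $Q_h^*$.

***Information gain and covering number.*** Define
$$\Gamma(\lambda)=1+\sup_\mu\log\det\big(I+\lambda^{-1}\mathbb E_\mu[\phi\otimes\phi]\big),$$
where $\mu$ ranges over probability measures on $\mathcal S\times\mathcal A$.

**Lemma 3.** Let $\lambda\le1$ and $\Gamma=\Gamma(\lambda)$. There is an orthogonal projection $P$ of rank at most $2\Gamma$ with $\|(I-P)\phi(\omega)\|^2\le2\lambda\Gamma$ for all $\omega$. The ball of radius $B$ in $\mathcal H$ has a sup-norm net $\mathcal N$ of radius $2B\sqrt{\lambda\Gamma}$ with $\log|\mathcal N|\le2\Gamma\log(1+4/\sqrt\lambda)$.

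## 4 Policy Evaluation

From here through Section 5.2 we work under Assumption 2. Fix $T$ and a failure probability $\delta$, and put
$$\lambda=\frac1{B^2T},\quad \Gamma=\Gamma(\lambda),\quad \iota=C_0\log\frac{2BHT}\delta,\quad \kappa=\sqrt\Gamma\,(\zeta+T^{-1/2}),\quad \epsilon_*=\iota^7H^{3/2}\sqrt\Gamma\,\kappa .$$
Here $C_0$ is a large absolute constant. The notation $\lesssim$ hides absolute constants that do not depend on $C_0$, so a spare power of $\iota$ absorbs them. Sample sizes are rounded up. We assume $\epsilon_*\le1/16$, since Theorem 7 is otherwise trivial.

We may take $\mathcal H$ to be finite-dimensional. By compactness, some finite-rank projection moves every $\phi(\omega)$ by at most $1/(B\sqrt T)$. It does not increase $\Gamma$, and it increases $\zeta$ by at most $T^{-1/2}$. No bound below depends on its rank.

### 4.1 Optimization Formulation

Let $\mathcal F=\{f:\|f\|_{\mathcal H}\le B,\ \|f\|_\infty\le2\}$. Let $\mathcal P$ contain one greedy decision rule for each element of $\mathcal N$. A *candidate* is a policy together with a critic,
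$$\xi=(\pi_h,\theta_h)_{h\le H}\in(\mathcal P\times\mathcal F)^H,\qquad \theta_{H+1}=0.$$
Its claimed value is $\mathrm{val}(\xi)=\theta_1(s_1,\pi_1(s_1))$. The TD *targets* at step $h$ are
$$y_{\theta,\pi}=r_h+\theta(s_{h+1},\pi(s_{h+1})),\qquad\theta\in\mathcal F,\ \pi\in\mathcal P .$$

The *reference candidate* $\xi^*$ has $\theta_h^*\in\mathcal F$ within $\zeta$ of $Q^*_h$. Its rule $\pi_h^\circ$ is greedy for a net element nearest to $\theta_h^*$. The net has radius at most $2\kappa$, so:

- **(R1)** $\mathrm{val}(\xi^*)\ge V^*-7\kappa$.
- **(R2)** For every $\pi\in\mathcal P$, $\mathbb E[y_{\theta^*_{h+1},\pi}\mid\omega_h=\cdot]$ is within $2\zeta$ of a member of $\mathcal F$.
- **(R3)** For $\pi=\pi^\circ_{h+1}$, this function is within $8\kappa$ of $\theta_h^*$.

A *level* is a number $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon\ge\epsilon_*$. For each level put
$$\rho=\frac{\epsilon}{\iota H},\qquad W=\lceil5\Gamma\rceil,\qquad N=\frac{\iota^2\Gamma}{\rho^2},\qquad\text{and note that }\ \iota\sqrt\Gamma\,\kappa\le\rho. \tag{1}$$

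For each level and step $h$ we keep a *design*. This is a list, initially empty, of policies $\pi^{(j)}$ and weight functions $c_j$, with $N$ stored episodes of each policy. For a function $g$ of $(\omega_h,r_h,s_{h+1})$, let
$$\nu[g]=\sum_j\mathbb E_{\pi^{(j)}}[c_j(\omega_h)g],$$
and let $\hat\nu[g]$ be the same sum with stored averages in place of expectations. Define
$$\Lambda=W\lambda I+\hat\nu[\phi\otimes\phi],\qquad \hat w[y]=\Lambda^{-1}\hat\nu[\phi y],$$
where $\phi=\phi(\omega_h)$. Thus $\hat w[y]$ is the kernel ridge regression of $y$. Define $\bar\Lambda$ and $\bar w[y]$ in the same way from $\nu$.

The current weight function and the *leverage* of a policy are
$$c(\omega)=\min\Big\{1,\frac1{\rho\|\phi(\omega)\|^2_{\Lambda^{-1}}}\Big\},\qquad L(\pi)=\mathbb E_\pi\big[c\,\|\phi\|^2_{\Lambda^{-1}}\big].$$
To *enrol* $\pi$ is to append $(\pi,c)$ to the design and store $N$ new episodes.

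A candidate is *consistent* if, for every level and step,
$$\big\|\theta_h-\hat w[y_{\theta_{h+1},\pi_{h+1}}]\big\|_\Lambda\le\rho, \tag{2}$$
$$\min_{w\in\mathcal F}\big\|w-\hat w[y_{\theta_{h+1},\pi}]\big\|_\Lambda\le\rho\quad\text{for all }\pi\in\mathcal P. \tag{3}$$
Condition (2) is an approximate TD fixed-point equation. Condition (3) says that every one-step deviation has a bounded critic.

### 4.2 A Kernel Temporal-Difference Test

Under Bellman completeness, (2) would control the value error of any policy with small leverage. Here it does not, because the backup of a false critic may lie outside $\mathcal H$. We therefore measure how badly the regression transfers to a policy $\pi$:
$$\bar D[y]=\mathbb E_\pi\big[c(\omega_h)\big(y-\bar w[y](\omega_h)\big)\big].$$

A *replay* of a design with $J$ entries repeatedly picks $j$ uniformly, runs $\pi^{(j)}$, and gives the transition weight $Jc_j(\omega_h)$. The average of these weighted transitions is an unbiased estimate of $\nu$. It is zero if $J=0$.

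To estimate $\bar D$ at precision $\eta$, draw two independent replays $\nu',\nu''$ with $\iota^2W/\eta^2$ episodes each. Let $\Lambda',\Lambda''$ be their covariance operators plus $W\lambda I$. Draw $\iota^2/\eta^2$ further episodes of $\pi$, with average $\hat{\mathbb E}_\pi$. Take one preconditioned TD step and average the residual:
$$\tilde w[y]=\hat w[y]+\Lambda'^{-1}\big(\nu''[\phi y]-\Lambda''\hat w[y]\big),\qquad \hat D[y]=\hat{\mathbb E}_\pi\big[c(\omega_h)\big(y-\tilde w[y](\omega_h)\big)\big]. \tag{4}$$
The map $\hat D$ is linear. Hence, for a fixed rule $\pi'$, $\hat D[y_{\theta,\pi'}]$ is affine in $\theta$.

### 4.3 Convergence Analysis

In the next two statements, each concentration event fails with conditional probability $O(e^{-\iota})$. The union bound is taken in Appendix F.

**Proposition 4.** Suppose that only policies with $L(\pi)\ge1/2$ are enrolled. Then at all times:

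1. Each design has fewer than $W$ entries, and $\frac12\bar\Lambda\preceq\Lambda\preceq2\bar\Lambda$.
2. The candidate $\xi^*$ is consistent.
3. For every target $y$ and $w\in\mathcal F$, $\|w-\hat w[y]\|_\Lambda\le\rho$ implies $\|w-\bar w[y]\|_\Lambda\le3\rho$.

**Proposition 5.** Suppose the conclusions of Proposition 4 hold, $L(\pi)\le2$, and $\iota\kappa\le\eta\le\sqrt\rho$.

1. For a fixed target $y$ that satisfies the inequality in (3), $|\hat D[y]-\bar D[y]|\le\eta/2$.
2. $|\hat D[g]|\lesssim\sqrt W\|g\|_\infty$ simultaneously for all bounded $g$.
3. $|\bar D[y_{\theta^*_{h+1},\pi'}]|\le\eta/2$ for every $\pi'\in\mathcal P$.
4. If a candidate satisfies (2) and $y=y_{\theta_{h+1},\pi_{h+1}}$, then $\big|\bar D[y]-\mathbb E_\pi[y-\theta_h(\omega_h)]\big|\lesssim\rho$.

Parts 3 and 4 show that a candidate which overstates its value supplies affine functions that separate it from the reference.

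## 5 Policy Improvement

### 5.1 Rank-Adaptive Elimination

In dimension $d$, an ellipsoid method would use one such constraint at a time. Each would need precision $\varepsilon/\sqrt d$ and hence $d^2/\varepsilon^2$ fresh episodes, for a total of $d^3/\varepsilon^2$. We instead test many well-spread candidates on the same replays. If their violations have effective rank $k$, precision $\varepsilon/\sqrt k$ suffices. This costs about $dk/\varepsilon^2$ episodes and lowers the log-volume of the candidate set by about $k$.

With $P$ from Lemma 3, embed each candidate by
$$z_h(\xi)=\Big(\sqrt T\,P\theta_{h+1},\ \frac{\sqrt\Gamma}B(I-P)\theta_{h+1},\ \sqrt T\Big),\qquad h\le H.$$
For a compact set $\mathcal V$ of candidates, let
$$\Phi(\mathcal V)=\max_p\sum_{h}\log\det(I+S_h),\qquad S_h=\int z_h\otimes z_h\,dp .$$
The maximum is over measures on $\mathcal V$ of mass at most 1, so $\Phi(\emptyset)=0$. For nonempty $\mathcal V$ it is attained by a probability measure. Put $m=\lceil\iota^3H\Gamma\rceil$.

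**Algorithm 1.** Start with $[v_-,v_+]=[0,1]$ and any policy $\pi^{\rm out}$. While $\Delta=v_+-v_-\ge16\epsilon_*$, run a *phase*. A phase sets $v=(v_-+v_+)/2$, empties all designs, sets $\mathcal V=\{\xi:\mathrm{val}(\xi)\ge v\}$, and repeats the following *round*.

1. **Select.** Remove the inconsistent candidates from $\mathcal V$. If $\mathcal V$ is empty, set $v_+=v+\Delta/4$ and end the phase. Otherwise draw $\xi^1,\dots,\xi^m$ independently from a maximizer $p$ of $\Phi(\mathcal V)$. Call their policies $\pi^i$.
2. **Grade.** For each $i$ and for $\epsilon=1,\frac12,\dots$, estimate $v-V^{\pi^i}$ from $\iota^2/\epsilon^2$ episodes.
   - If the estimate is at least $3\epsilon/2$, give $i$ the level $\epsilon$ and go to the next $i$.
   - Otherwise, if $\epsilon\le\Delta/8$, set $\pi^{\rm out}=\pi^i$ and $v_-=v-\Delta/4$, and end the phase.
3. **Cover.** Let $\epsilon$ be the most frequent level and $\mathcal I$ its set of indices. Steps 3 and 4 use the designs of this level. For each $i\in\mathcal I$, estimate $L(\pi^i)$ at every step from $\iota^2/\rho$ episodes. If some estimate exceeds 1, enrol that policy at that step and end the round.
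4. **Cut.** For $k=1,2,4,\dots$, let $\eta_k=\epsilon/(\iota^3\sqrt{Hk})$. Compute the tests $\hat D_{i,h}$ in (4) at precision $\eta_k$ for all $\pi^i$, $i\in\mathcal I$, and all $h$. Share the replays across $i$. Keep only the candidates with
$$\big|\hat D_{i,h}[y_{\theta_{h+1},\pi^i_{h+1}}]\big|\le\eta_k\quad\text{for all }i\in\mathcal I,\ h\le H.$$
End the round once $\Phi(\mathcal V)$ is at least $k/2$ below its value when $p$ was chosen.

After the last phase, play $\pi^{\rm out}$ for the remaining episodes.

### 5.2 Global Convergence

Write $\sigma_j(\cdot)$ for the $j$th largest singular value.

**Lemma 6.** Let $p$ attain $\Phi(\mathcal V)$, with operators $S_h$.

1. $\Phi(\mathcal V)\le\iota H\Gamma$, and $\sum_h\|z_h(\xi)\|^2_{(I+S_h)^{-1}}\le\Phi(\mathcal V)$ for all $\xi\in\mathcal V$.
2. Let $|\mathcal I|\le m$, and suppose $\frac1m\sum_{i\in\mathcal I}z_h(\xi^i)\otimes z_h(\xi^i)\preceq2(I+S_h)$ for all $h$. Let $u_{i,h}$ be vectors of norm at most $\eta$. Let $\hat M$ be block diagonal, with $h$th block $\big(\langle u_{i,h},z_h(\xi^j)\rangle/m\big)_{i,j\in\mathcal I}$. Suppose that
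$$\sigma_{\lceil k/2\rceil}(\hat M)\ge10\,\eta\sqrt{H/k}.$$
If every $\xi\in\mathcal V'\subseteq\mathcal V$ satisfies $|\langle u_{i,h},z_h(\xi)\rangle|\le\eta$ for all $i,h$, then $\Phi(\mathcal V')\le\Phi(\mathcal V)-k/2$.

**Theorem 7.** Suppose Assumption 2 holds. With probability at least $1-\delta$, Algorithm 1 finishes its phases within $T$ episodes, and
$$\mathrm{Regret}(T)\lesssim\iota^7H^{3/2}\,\Gamma\,\big(\sqrt T+\zeta T\big),\qquad V^*-V^{\pi^{\rm out}}\lesssim\iota^7H^{3/2}\,\Gamma\,\big(T^{-1/2}+\zeta\big).$$

### 5.3 Kernels with Slow Eigendecay

Theorem 7 is informative when $\Gamma$ grows more slowly than $\sqrt T$. Under Assumption 1, a second elimination algorithm, given in Appendix G, covers every exponent below 1.

**Theorem 8.** Suppose Assumption 1 holds and $\Gamma(\lambda)\le C_\Gamma\lambda^{-\beta}$ for all $\lambda\le1$, where $\beta\in(0,1)$. There is an online algorithm that, for $\varepsilon\in(0,1)$, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ after
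$$\tilde O\Big((HB/\varepsilon)^{4/(1-\beta)^2}\Big)$$
episodes. The hidden constant depends only on $C_\Gamma$ and $\beta$.

**Corollary 9.** Suppose Assumption 1 holds.

- **Linear:** With $d$ features, the regret is $\tilde O(dH^{3/2}\sqrt T)$ and the sample complexity is $\tilde O(d^2H^3/\varepsilon^2)$. The norm bound $B$ enters only through logarithms.
- **Gaussian:** On $[0,1]^d$ with $d$ fixed, the regret is $\tilde O(H^{3/2}\sqrt T)$.
- **Sobolev and NTK:** Suppose the unit ball has sup-norm entropy at most $t^{-2\beta_0}\,\mathrm{polylog}(1/t)$ at scale $t$, with $\beta_0<1$. This is the entropy condition of Zou et al. (2025), which includes these two families. Then Theorem 8 applies with every $\beta\in(\beta_0,1)$, and Theorem 7 gives regret $\tilde O(H^{3/2}B^{2\beta}T^{1/2+\beta})$.

The linear rates cannot be improved in $d$, $T$ or $\varepsilon$, apart from logarithms. Linear bandits already require regret $\Omega(d\sqrt T)$ for large $T$ (Dani et al., 2008), and linear MDPs require $\Omega(d^2/\varepsilon^2)$ episodes for small $\varepsilon$ (Wagenmaker et al., 2022).

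## 6 Conclusions

Realizability of action-values alone yields the minimax dependence on the dimension, and it yields polynomial sample complexity throughout the usual RKHS entropy scale. Several gaps remain. Our linear regret bound is a factor $H$ above the lower bound. We do not claim that the misspecification term or the exponents for polynomial eigendecay are optimal. We also do not know whether the $d^2$ rate can be reached in polynomial time.

# Appendix

## A Auxiliary Inequalities

**(F1)** Let $x_1,\dots,x_n$ be i.i.d. with $\|x_i\|^2\le b$ and $\Sigma=\mathbb E[x\otimes x]\preceq I$, where $1\le b\le e^\iota$ and $n\ge b\iota$. With probability $1-O(e^{-\iota})$,
$$\Big\|\frac1n\sum_i x_i\otimes x_i-\Sigma\Big\|_{\rm op}\lesssim\sqrt{b\iota/n}.$$
This is the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Use the variance bound $nb(\Sigma+e\otimes e)$ for a unit vector $e$, whose intrinsic dimension is at most $b+1$.

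**(F2)** If $\mu$ is a nonnegative measure of mass at most $W$ and $G\succ\mu[\phi\otimes\phi]$, Cauchy–Schwarz gives $\|\mu[\phi g]\|_{G^{-1}}\le\sqrt W\|g\|_\infty$.

**(F3)** Since $\Lambda$ only increases, the current weight and every stored weight satisfy $c\|\phi\|^2_{\Lambda^{-1}}\le1/\rho$. For the current weight,
$$\Pr\nolimits_\pi(c<1)\le\rho L(\pi),\qquad \|\mathbb E_\pi[c\phi]\|^2_{\Lambda^{-1}}\le L(\pi).$$
By Bernstein's inequality, an average $\hat L$ over at least $\iota^2/\rho$ episodes satisfies $|\hat L-L|\le(L+1)/10$ with probability $1-O(e^{-\iota})$.

## B Proof of Lemma 3

The supremum defining $\Gamma$ is attained by compactness. Let $\Sigma$ be the optimal covariance. First-order optimality gives, for every $\omega$,
$$\|\phi(\omega)\|^2_{(\Sigma+\lambda I)^{-1}}\le\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}\le\Gamma .$$
Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\lambda$. Each such eigenvalue contributes at least $\log2$ to the log-determinant, so the rank is at most $2\Gamma$. On the complement, $(\Sigma+\lambda I)^{-1}\succeq I/(2\lambda)$. This proves the first claim.

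Take a $(B\sqrt\lambda/2)$-net, in the norm of $\mathcal H$, of the ball in the range of $P$. It has at most $(1+4/\sqrt\lambda)^{2\Gamma}$ elements. Its sup-norm error on the whole ball is at most $B\sqrt\lambda/2+B\sqrt{2\lambda\Gamma}\le2B\sqrt{\lambda\Gamma}$. ∎

## C Proof of Proposition 4

**Part 1.** Let $\hat\Sigma_j$ and $\Sigma_j$ be the stored and population weighted covariances of entry $j$. Let $\Lambda_{j-1}$ be the operator before that entry. By (F3), $\operatorname{tr}(\Lambda_{j-1}^{-1}\hat\Sigma_j)\ge1/4$, so each enrolment raises $\log\det\Lambda$ by at least $\log(5/4)$. With at most $W$ entries, $\log\det(\Lambda/(W\lambda))\le\Gamma$. Since $W\log(5/4)>\Gamma$, there are fewer than $W$ entries.

Apply (F1) to $x=\sqrt{c_j}\,(\Sigma_j+\Lambda_{j-1}/W)^{-1/2}\phi$ with $b=W/\rho$. This gives
$$\pm(\hat\Sigma_j-\Sigma_j)\preceq\tfrac1{10}(\Sigma_j+\Lambda_{j-1}/W).$$
Summing over $j$ gives $\pm(\Lambda-\bar\Lambda)\preceq\frac1{10}(\bar\Lambda+\Lambda)$, which proves Part 1.

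**A uniform bound.** We claim that for all targets $y$ and all $w\in\mathcal F$,
$$\big\|(\hat\nu-\nu)[\phi(y-w)]\big\|_{\Lambda^{-1}}\le\rho/10. \tag{5}$$
First replace $w$ and the critic in $y$ by their nearest net elements, so that $|y-w|\le7$. For each stored episode, let $X_t$ be $c_j\phi(y-w)$ minus its conditional mean. Put
$$Z=\sum_tX_t,\qquad G=\sum_t\big(X_t\otimes X_t+\mathbb E_{t-1}[X_t\otimes X_t]\big).$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It shows that $\exp(\langle u,Z\rangle-\frac12\|u\|_G^2)$ is a supermartingale for each $u$. We use the method of mixtures (Abbasi-Yadkori et al., 2011). Integrate $u$ against a centered Gaussian with covariance $(NW\lambda)^{-1}I$ and apply Ville's inequality. With probability $1-\delta'$, at all times,
$$\|Z\|^2_{(NW\lambda I+G)^{-1}}\le\log\det\Big(I+\frac G{NW\lambda}\Big)+2\log\frac1{\delta'}.$$

After each enrolment, $G\preceq CN(\hat\nu+\nu)[\phi\otimes\phi]$ for an absolute constant $C$. The log-determinant is therefore $O(\Gamma)$, and $NW\lambda I+G\preceq O(N)\Lambda$. Take $\delta'=e^{-\iota}|\mathcal N|^{-3}$ and a union bound over the two net elements and the decision rule. Since $Z=N(\hat\nu-\nu)[\phi(y-w)]$, the left side of (5) is $\lesssim\sqrt{\iota\Gamma/N}\le\rho/\sqrt\iota$ on the net. By (F2) and (1), leaving the net adds $O(\sqrt W\kappa)=O(\rho/\iota)$. This proves (5).

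**Parts 2 and 3.** We use the identities
$$\Lambda(\hat w[y]-w)=\hat\nu[\phi(y-w)]-W\lambda w,\qquad \bar\Lambda(\bar w[y]-w)=\nu[\phi(y-w)]-W\lambda w. \tag{6}$$
For a target of $\xi^*$, choose $w$ from (R2) or (R3). By (F2), $\|\nu[\phi(y-w)]\|_{\Lambda^{-1}}\lesssim\sqrt W\kappa$. Also $\|W\lambda w\|_{\Lambda^{-1}}\le B\sqrt{W\lambda}\lesssim\kappa$. Together with (1) and (5), this proves Part 2.

The right sides in (6) differ by the vector in (5). So $\|w-\hat w[y]\|_\Lambda\le\rho$ implies $\|\bar\Lambda(\bar w[y]-w)\|_{\Lambda^{-1}}\le1.1\rho$. Part 1 then gives $\|\bar w[y]-w\|_\Lambda\le2.2\rho$. ∎

## D Proof of Proposition 5

Apply (F1) to $x=\sqrt{Jc_j}\,\bar\Lambda^{-1/2}\phi$ with $b=2W/\rho$. Then
$$\big\|\bar\Lambda^{-1/2}\Lambda'\bar\Lambda^{-1/2}-I\big\|_{\rm op}\lesssim\eta/\sqrt{\iota\rho}\le\iota^{-1/2}, \tag{7}$$
and the same holds for $\Lambda''$. Thus all four covariance operators agree up to constant factors. By (F3), $\hat u=\hat{\mathbb E}_\pi[c\phi]$ satisfies $\|\hat u\|_{\Lambda^{-1}}\lesssim1$.

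**Part 1.** We suppress the argument $y$. By (3) and Proposition 4, some $w\in\mathcal F$ has $\|w-\hat w\|_\Lambda\le\rho$ and $\|w-\bar w\|_\Lambda\le3\rho$. The definition (4) gives
$$\tilde w-\bar w=(I-\Lambda'^{-1}\bar\Lambda)(\hat w-\bar w)+\Lambda'^{-1}(\nu''-\nu)[\phi(y-\hat w)].$$
With $a=\Lambda'^{-1}\hat u$, it follows that
$$\hat D-\bar D=(\hat{\mathbb E}_\pi-\mathbb E_\pi)[c(y-\bar w)]-\big\langle\hat u,(I-\Lambda'^{-1}\bar\Lambda)(\hat w-\bar w)\big\rangle-(\nu''-\nu)\big[\langle a,\phi\rangle(y-\hat w)\big].$$

For the first term, (F3) gives $|c(y-\bar w)|\le5+3\sqrt\rho\le8$. Hoeffding's inequality bounds it by $O(\eta/\sqrt\iota)$.

By (7), the second term is $\lesssim\rho\,\eta/\sqrt{\iota\rho}\le\eta/\sqrt\iota$.

For the third term, $a$ is independent of $\nu''$ and $\|a\|_\Lambda\lesssim1$. By (F3), $c_j(y-\hat w)^2\lesssim1$ and $c_j\langle a,\phi\rangle^2\lesssim1/\rho$. Each summand $Jc_j\langle a,\phi\rangle(y-\hat w)$ is therefore $O(W/\sqrt\rho)$ in absolute value. Its second moment is $\lesssim W\nu[\langle a,\phi\rangle^2]\lesssim W$. Bernstein's inequality bounds the term by
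$$O\big(\eta/\sqrt\iota+\eta^2/(\iota\sqrt\rho)\big)=O(\eta/\sqrt\iota).$$
The three bounds sum to at most $\eta/2$.

**Part 2.** By (F2), both $\|\hat w[g]\|_\Lambda$ and $\|\nu''[\phi g]\|_{\Lambda''^{-1}}$ are at most $\sqrt W\|g\|_\infty$. Hence $\|\tilde w[g]\|_\Lambda\lesssim\sqrt W\|g\|_\infty$. Now use $\hat D[g]=\hat{\mathbb E}_\pi[cg]-\langle\hat u,\tilde w[g]\rangle$.

**Part 3.** Take $w$ from (R2). By (6) and (F2), $\|\bar w[y]-w\|_{\bar\Lambda}\le2\zeta\sqrt W+B\sqrt{W\lambda}\lesssim\kappa$. Then (F3) gives $|\bar D[y]|\le2\zeta+O(\kappa)\le\eta/2$.

**Part 4.** The difference equals
$$\mathbb E_\pi[c(\theta_h-\bar w[y])]-\mathbb E_\pi[(1-c)(y-\theta_h)].$$
By Proposition 4 and (F3), its absolute value is at most $3\sqrt2\rho+10\rho$. ∎

## E Proof of Lemma 6

**Part 1.** The first and third components of $z_h$ span at most $2\Gamma+1$ dimensions and have total squared norm at most $2B^2T$. The second has squared norm at most $\Gamma$. Fischer's determinant inequality gives
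$$\log\det(I+S_h)\le(2\Gamma+1)\log(1+2B^2T)+\Gamma\le\iota\Gamma.$$
First-order optimality of $p$ gives, for all $\xi\in\mathcal V$,
$$\sum_h\|z_h(\xi)\|^2_{(I+S_h)^{-1}}\le\sum_h\operatorname{tr}S_h(I+S_h)^{-1}\le\Phi(\mathcal V). \tag{8}$$

**Part 2.** Put $k'=\lceil k/2\rceil$ and $A_h=(I+S_h)^{1/2}$, and let
$$Y=\bigoplus_h\frac1m\sum_{i\in\mathcal I}(A_hu_{i,h})\otimes(A_hu_{i,h}).$$
Write $\langle u_{i,h},z_h\rangle=\langle A_hu_{i,h},A_h^{-1}z_h\rangle$. The hypothesis on the points $\xi^i$ gives $\sigma_{k'}(\hat M)^2\le2\sigma_{k'}(Y)$. Hence some orthogonal projection $\Pi$ of rank $k'$ satisfies
$$\Pi\preceq\frac k{50H\eta^2}\,Y.$$

Let $S_h'$ come from any measure of mass at most 1 on $\mathcal V'$, and put $Z=\bigoplus_hA_h^{-1}(I+S_h')A_h^{-1}$. The first inequality in (8) gives $\operatorname{tr}(Z-I)\le0$. Moreover,
$$\operatorname{tr}(YZ)=\sum_h\frac1m\sum_{i\in\mathcal I}\|u_{i,h}\|^2_{I+S'_h}\le2H\eta^2,$$
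so $\operatorname{tr}(\Pi Z)\le k/25\le2k'/25$. Apply $\log\det(GZ)\le\operatorname{tr}(GZ-I)$ with $G=I+3\Pi$:
$$\sum_h\log\det(I+S'_h)-\Phi(\mathcal V)=\log\det Z\le\frac{6k'}{25}-k'\log4\le-k'.$$
Maximizing over the measure proves the claim. ∎

## F Proof of Theorem 7

We first assume that all concentration events hold. These are the events of Propositions 4 and 5, those of (F3), and two further kinds:

- Every grading estimate is accurate to $\epsilon/2$, by Hoeffding's inequality.
- In each round, $\frac1m\sum_{i\le m}z_h(\xi^i)\otimes z_h(\xi^i)\preceq2(I+S_h)$ for all $h$, by (F1) and Lemma 6(1).

We invoke Proposition 5(1) only for the targets $y_{\theta_{h+1},\pi^i_{h+1}}$ whose critic comes from $\xi^*,\xi^1,\dots,\xi^m$. These targets are fixed before the test data are drawn. The condition $\iota\kappa\le\eta_k\le\sqrt\rho$ holds for all $k\le Hm$, by the definitions of $\epsilon_*$ and $m$. By (F3), the Cover step enrols only policies with $L\ge1/2$. The Cut step is reached only if $L(\pi^i)\le2$ for all $i\in\mathcal I$ and all steps.

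**Step 1: the interval is valid.** We show that $v_-\le V^{\pi^{\rm out}}\le V^*\le v_+$ throughout. By Propositions 4(2), 5(1) and 5(3), no test removes $\xi^*$. If $\mathcal V$ is empty, then $\mathrm{val}(\xi^*)<v$, so (R1) gives $V^*\le v+7\kappa\le v+\Delta/4$. If a policy is accepted during grading, then $v-V^{\pi^i}<2\epsilon\le\Delta/4$. Each phase multiplies $\Delta$ by $3/4$, so there are at most $\iota$ phases.

Every level used in a phase exceeds $\Delta/16\ge\epsilon_*$, so there are at most $\iota$ levels. A policy of level $\epsilon$ has $v-V^{\pi^i}\ge\epsilon$. Any policy whose grading reaches $\epsilon$ has $v-V^{\pi^i}\le4\epsilon$. Therefore every episode played at level $\epsilon$, including replays, has regret at most $4\epsilon+\Delta/2\le12\epsilon$.

**Step 2: the tests are linear constraints.** Let $\phi'=\phi(s_{h+1},\pi^i_{h+1}(s_{h+1}))$ and
$$\psi=T^{-1/2}\Big(P\phi',\ \frac{(I-P)\phi'}{\sqrt{\lambda\Gamma}},\ r_h\Big),$$
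with $\phi'=0$ when $h=H$. Then $y_{\theta_{h+1},\pi^i_{h+1}}=\langle\psi,z_h(\xi)\rangle$, and Lemma 3 gives $\|\psi\|\le2/\sqrt T$. Consequently
$$\hat D_{i,h}[y_{\theta_{h+1},\pi^i_{h+1}}]=\langle u_{i,h},z_h(\xi)\rangle,\qquad u_{i,h}=\hat D_{i,h}[\psi].$$
By Proposition 5(2), $\|u_{i,h}\|\lesssim\sqrt{W/T}\lesssim\kappa$, so $\|u_{i,h}\|\le\eta_k$.

**Step 3: every Cut step ends.** Let $M$ be block diagonal, with $h$th block
$$\Big(\tfrac1m\bar D_{i,h}\big[y_{\theta^j_{h+1},\pi^i_{h+1}}\big]\Big)_{i,j\in\mathcal I}.$$
This matrix does not depend on $k$. For $i\in\mathcal I$, telescoping gives
$$\sum_h\mathbb E_{\pi^i}\big[y_{\theta^i_{h+1},\pi^i_{h+1}}-\theta_h^i(\omega_h)\big]=V^{\pi^i}-\mathrm{val}(\xi^i)\le-\epsilon .$$
By Proposition 5(4), replacing each summand by the corresponding $\bar D_{i,h}$ changes the sum by $O(H\rho)\le\epsilon/2$. Since $|\mathcal I|\ge m/\iota$,
$$\frac\epsilon{2\iota}\le|\operatorname{tr}M|\le\sum_j\sigma_j(M)\le\sum_{k\in\{1,2,4,\dots\},\ k\le Hm}k\,\sigma_k(M).$$
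The last sum has at most $\iota$ terms. So some such $k$ satisfies
$$\sigma_k(M)\ge\frac\epsilon{2\iota^2k}=\frac\iota2\,\eta_k\sqrt{H/k}.$$

Suppose the Cut step reaches this $k$, and let $\hat M$ be the corresponding matrix of estimates. Proposition 5(1) gives $\|\hat M-M\|_F\le\eta_k\sqrt H$. With $k'=\lceil k/2\rceil$, Weyl's inequality gives
$$\sigma_{k'}(\hat M)\ge\sigma_k(M)-\sigma_{k-k'+1}(M-\hat M)\ge\Big(\frac\iota2-\sqrt2\Big)\eta_k\sqrt{H/k}\ge10\,\eta_k\sqrt{H/k}.$$
By Lemma 6(2), the round ends at this value of $k$.

**Step 4: counting episodes.** Within a phase, $\Phi(\mathcal V)$ is nonnegative and nonincreasing. Hence the final values of $k$ in all Cut steps sum to at most $2\iota H\Gamma$. There are at most $\iota HW$ enrolments, so the phase has $O(\iota H\Gamma)$ rounds. At a fixed level $\epsilon$, one phase uses the following numbers of episodes, up to absolute constants.

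| Use | Episodes |
|---|---|
| Grading | $\iota H\Gamma\cdot m\iota^2/\epsilon^2$ |
| Leverage estimates | $\iota H\Gamma\cdot m\iota^2/\rho$ |
| Enrolment | $HWN$ |
| Cuts | $\iota H\Gamma\cdot(m+HW)\,\iota^8H/\epsilon^2$ |

Each entry is $\lesssim\iota^{12}H^3\Gamma^2/\epsilon^2$. Summing over levels and phases, the total number of episodes is $\lesssim\iota^{13}H^3\Gamma^2/\epsilon_*^2\le T/\iota$, and is therefore at most $T$. By Step 1, their regret is $\lesssim\iota^{13}H^3\Gamma^2/\epsilon_*\le\epsilon_*T$. The final policy is $16\epsilon_*$-optimal, so the remaining episodes add at most $16\epsilon_*T$.

These counts hold up to the first failed concentration event. Thus at most $\mathrm{poly}(T,H,\iota)$ events are involved, each failing with conditional probability $O(e^{-\iota})$. For large $C_0$, the total failure probability is at most $\delta$. ∎

## G Proof of Theorem 8

Notation in this appendix is local, and constants may depend on $C_\Gamma$ and $\beta$. Put $b=\beta/(1-\beta)$ and $\tau=\varepsilon/(20H)$. Let $\mathcal K$ be the closed absolutely convex hull of the features. Its support function is $f\mapsto\|f\|_\infty$.

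**Counting.** For $\sigma\le1$, let $n(\sigma)=O(\sigma^{-2b})$ be the least positive integer $n$ with $n\log(3/2)>2C_\Gamma(n/\sigma^2)^\beta$. For $x_1,\dots,x_n$ in $\mathcal K$ or in $\mathcal K\times\mathcal K$, Jensen's and Fischer's inequalities give
$$\log\det\Big(I+\sigma^{-2}\sum_tx_t\otimes x_t\Big)\le2\Gamma(\sigma^2/n).$$
Let $G_t=\sigma^2I+\sum_{s<t}x_s\otimes x_s$. Applying this bound to the subsequence with $\|x_t\|^2_{G_t^{-1}}\ge1/2$ shows that it has fewer than $n(\sigma)$ terms. This has two consequences.

- **(E1)** Suppose $\|f_t\|\le R$, $|\langle x_t,f_t\rangle|\ge a$, and $|\langle x_s,f_t\rangle|\le a/\sqrt{n(a/R)}$ for all $s<t$. Then the sequence has fewer than $n(a/R)$ terms. Indeed, with $\sigma=a/R$, its first $n(a/R)$ terms would satisfy $\|f_t\|^2_{G_t}\le2a^2$.
- **(E2)** All but $n(\sigma)$ terms of any sequence can be written as $x_t=\sum_{s<t}\alpha_sx_s+e$ with $\|\alpha\|_2\le1$ and $\|e\|\le\sigma$. Indeed, $\|x_t\|^2_{G_t^{-1}}$ is the minimum of $\|\alpha\|_2^2+\|e\|^2/\sigma^2$ over such representations.

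Set
$$n_1=n\Big(\frac\tau{7B}\Big),\qquad \sigma=\frac\tau{11B\sqrt{n_1}},\qquad \bar n=H\big(2n_1+n(\sigma)\big)+1,\qquad \eta=\frac\sigma{\sqrt{\bar n}}.$$

**A reference policy.** Fix an action $a_0$. By Lemma 3, the ball of radius $B$ has a sup-norm $\tau$-net of log-size $\tilde O((B/\tau)^{2b})$. For each net element $f$, define a rule that is greedy for $f$ where $\max_af(s,a)-f(s,a_0)\ge3\tau$, and that plays $a_0$ elsewhere. Let $\mathcal P$ be the set of these rules, and put
$$\psi_\pi(s)=\phi(s,\pi(s))-\phi(s,a_0).$$

Define $\pi^\circ$ backwards in $h$. Let $\theta_h^\circ=Q_h^{\pi^\circ}$, which depends only on later rules, and let $\pi_h^\circ$ be the rule of a nearest net element. It is $5\tau$-greedy for $\theta_h^\circ$, so backward induction gives $V^{\pi^\circ}\ge V^*-\varepsilon/4$. Wherever $\pi^\circ_{h+1}(s)\ne a_0$, the gap $A(s)=\langle\psi_{\pi^\circ_{h+1}}(s),\theta^\circ_{h+1}\rangle$ is at least $\tau$.

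For a function $g$ of the next state, write $P_hg(\omega)=\mathbb E[g(s_{h+1})\mid\omega_h=\omega]$. We need two facts.

**(a)** For any rule $\pi$, $\|P_h\langle\psi_\pi,\theta^\circ_{h+1}\rangle\|_{\mathcal H}\le2B$. This function is the difference of the Q-functions of two policies. They play $\pi$ and $a_0$ respectively at step $h+1$, and follow $\pi^\circ$ afterwards. Call it $w_h^\circ$ when $\pi=\pi^\circ_{h+1}$.

**(b)** For any $f\in\mathcal H$, the function $g=\langle\psi_{\pi^\circ_{h+1}},f\rangle$ satisfies
$$\|P_hg\|_\infty\le2\|f\|_\infty,\qquad\|P_hg\|_{\mathcal H}\le4B\|f\|_\infty/\tau.$$
Indeed, $g=(2\|f\|_\infty/\tau)(q_+-q_-)A$ for functions $q_\pm$ with values in $[0,1]$. Compare the two policies that play $\pi^\circ_{h+1}(s)$ with probability $q_\pm(s)$, play $a_0$ otherwise, and then follow $\pi^\circ$.

**The algorithm.** In each round $t$, run a policy for $O(\eta^{-2}\log(|\mathcal P|H\bar n/\delta))$ episodes. At each step $h$, record the averages
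$$x_t\text{ of }\phi(\omega_h),\qquad x_t'\text{ of }\phi(s_{h+1},a_0),\qquad \bar r_t\text{ of }r_h,\qquad y_t(\pi)\text{ of }\psi_\pi(s_{h+1})\ \ (\pi\in\mathcal P).$$
For $h=H$, set $x_t'=y_t=0$ and $\theta_{H+1}=0$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), with probability $1-\delta$ all these averages are within $\eta$ of their means during the first $\bar n$ rounds.

A candidate consists of $\pi_h\in\mathcal P$, $\|\theta_h\|\le B$ and $\|w_h\|\le2B$ for $h\le H$. In round $t$, choose a candidate that maximizes $\theta_1(s_1,\pi_1(s_1))$ subject to the following constraints. They are imposed at every step, for all $s<t$, $\pi'\in\mathcal P$ and $\alpha\in\mathbb R^{t-1}$.

- **(C1)** $|\langle x_s,\theta_h-w_h\rangle-\bar r_s-\langle x'_s,\theta_{h+1}\rangle|\le5B\eta$.
- **(C2)** $|\langle x_s,w_h\rangle-\langle y_s(\pi_{h+1}),\theta_{h+1}\rangle|\le3B\eta$.
- **(C3)** $|\langle\sum_s\alpha_sy_s(\pi'),\theta_{h+1}\rangle|\le2B\|\sum_s\alpha_sx_s\|+3B\eta\|\alpha\|_1$.
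- **(C4)** If $\|\alpha\|_2\le1$ and $\sum_s\alpha_sx_s$ is within $\sigma$ of $\mathcal K$, then $\sum_s\alpha_sy_s(\pi_{h+1})$ is within $\sigma$ of $4\mathcal K$.

Run the chosen policy. Return it if its average return is at least its claimed value minus $\varepsilon/2$.

**Correctness.** The candidate $(\pi^\circ,\theta^\circ,w^\circ)$ satisfies (C1)–(C3) by the Bellman equation and (a). For (C4), note that $\eta\|\alpha\|_1\le\sigma$. Let $x$ and $y$ be the population versions of the two sums, so that $x$ is within $2\sigma$ of $\mathcal K$. For every $f\in\mathcal H$, with $g$ as in (b),
$$\langle y,f\rangle=\langle x,P_hg\rangle\le2\|f\|_\infty+8B\sigma\|f\|_\infty/\tau\le4\|f\|_\infty .$$
Hence $y\in4\mathcal K$, which gives (C4). Every selected claim is therefore at least $V^*-\varepsilon/4$. A returned policy has value at least $V^*-3\varepsilon/4-H\eta\ge V^*-\varepsilon$.

**Termination.** Evaluate the signed expressions in (C1) and (C2) for the candidate of round $t$, on the data of round $t$. Their sum over $h$ telescopes to the claim minus the average return. If the round does not stop, one of these $2H$ expressions exceeds $5\tau$. Fix $h$ and count the two cases.

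*The (C1) expression exceeds $5\tau$.* Subtract the same expression for the reference candidate. The difference is the inner product of $(x_t,x_t')$ with a vector of norm at most $7B$. It is at least $\tau$ on round $t$, and at most $10B\eta\le\tau/\sqrt{n_1}$ in absolute value on earlier rounds. By (E1), this case occurs fewer than $n_1$ times.

*The (C2) expression exceeds $5\tau$.* Set aside the at most $n(\sigma)$ exceptional rounds in (E2). In each remaining round, take $\alpha$ from (E2) and put
$$u_t=\sum_{s<t}\alpha_sy_s(\pi^t_{h+1})-y_t(\pi^t_{h+1}).$$
Constraint (C2) gives $\langle u_t,\theta^t_{h+1}\rangle\ge5\tau-5B\sigma$. For $t'>t$, constraint (C3) with coefficients $(\alpha,-1)$ gives $|\langle u_t,\theta^{t'}_{h+1}\rangle|\le8B\sigma$. By (C4) and $y_t\in2\mathcal K$, there is $\tilde u_t\in\mathcal K$ with $\|u_t-6\tilde u_t\|\le\sigma$. Therefore
$$\langle\tilde u_t,\theta^t_{h+1}\rangle\ge\frac\tau7,\qquad|\langle\tilde u_t,\theta^{t'}_{h+1}\rangle|\le\frac{3B\sigma}2\le\frac\tau{7\sqrt{n_1}}.$$
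By (E1), fewer than $n_1$ such rounds remain.

The algorithm thus stops within $\bar n$ rounds. We have $1/\sigma=O((B/\tau)^{1+b})$ and $\bar n=O(H(B/\tau)^{2b(1+b)})$. The number of episodes is
$$\tilde O\big(\bar n^2\sigma^{-2}(B/\tau)^{2b}\big)=\tilde O\big(H^2(B/\tau)^{4(1+b)^2-2}\big).$$
Since $H\le B/\tau$ and $1+b=1/(1-\beta)$, the theorem follows. ∎

## H Proof of Corollary 9

With $d$ features, $\Gamma(\lambda)\le1+d\log(1+1/\lambda)$, and Theorem 7 gives the linear rates.

For the other cases, fix $\mu$ and let $j(t)$ count the eigenvalues of $\mathbb E_\mu[\phi\otimes\phi]$ that are at least $t$. In $L_2(\mu)$, the unit ball of $\mathcal H$ contains a $j(t)$-dimensional ball of radius $\sqrt t$. By a volume comparison, $j(t)\log2$ is at most the sup-norm entropy at scale $\sqrt t/2$. Also,
$$\log\det\big(I+\lambda^{-1}\mathbb E_\mu[\phi\otimes\phi]\big)=\int_0^1\frac{j(t)}{\lambda+t}\,dt .$$
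For the Gaussian kernel, the entropy at scale $t$ is $O(\log^{d+1}(e/t))$ (Kühn, 2011). This gives $\Gamma(\lambda)=O(\log^{d+2}(e/\lambda))$. Under the polynomial entropy condition, $j(t)=O(t^{-\beta})$ for every $\beta\in(\beta_0,1)$, so $\Gamma(\lambda)=O(\lambda^{-\beta})$. Substituting these bounds into Theorems 7 and 8 completes the proof. ∎
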